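# Unique factorization of copulas in causal discovery: recovering a hidden pathway from two variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two associated variables are usually connected through unmeasured steps, and their units of measurement are often arbitrary. We ask how much of the connecting pathway can be recovered from their copula. Each step applies an unknown monotone mechanism and adds independent noise. The number of steps is unknown, and the pathway may start at either variable or at a hidden common cause. We prove that the copula factors uniquely into the copulas of the steps. For bounded mechanisms and a nonparametric class of noise laws, it determines the number of hidden variables, the direction of every arrow, and every mechanism and noise law up to units. For normal noise and arbitrary monotone mechanisms, the only ambiguities are the splitting of a step into linear substeps and the reversal of one Gaussian step. In the normal case we also obtain a unit-free directed mutual information with the correct sign, and a strongly consistent rank-based estimator of the whole pathway. No smoothness of the mechanisms is assumed.

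## 1. Introduction

An association between $X$ and $Y$ may arise because one variable causes the other or because a third variable drives both. In each case the influence tends to pass through steps that were never measured. DNA methylation and blood pressure are a typical pair: any influence between them is indirect, and there is no common scale on which to compare them.

Purkayastha and Song (2022) approach such pairs through asymmetric predictability. They express the mutual information $MI$ through the copula and divide it into two directed parts by comparing $H(X|Y)$ with $H(Y|X)$. They note that the resulting order is transitive and suggest mediation analysis as an application. However, $H(X|Y)-H(Y|X)=H(X)-H(Y)$, so the direction is read from the margins and a change of units can reverse it. This raises the question of how much of an indirect causal relation is recorded in the copula itself.

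In this paper we show that, in two nonparametric models, the copula records the entire pathway. The copula of $(X,Y)$ is the Markov product of the copulas of the individual steps, and we prove that this factorization is unique. The idea is to continue the conditional law of $X$ given $Y$ into the complex plane. This singles out the scale on which the last noise was added. We then remove that noise and repeat.

Earlier identification results concern one step or one hidden variable. Hoyer et al. (2009) and Zhang and Hyvärinen (2009) orient a single step. Janzing et al. (2009) obtain partial results for one hidden common cause. Schennach and Hu (2013) and Gassiat et al. (2022) identify models with one hidden cause under more general noise than ours, when the scales of $X$ and $Y$ are known.

Indirect nonlinear relations were raised as an open problem by Spirtes and Zhang (2016). Cai et al. (2019) give a necessary condition for a cascade to be reversible, and Meier et al. (2025) assume that it is not. These papers ask only for the direction. Results that recover hidden structure typically require branching, such as three neighbours per hidden vertex (Choi et al., 2011) or two pure children per latent variable (Feldman and Gu, 2026). To our knowledge, no previous result recovers an arbitrarily long hidden pathway from one bivariate law.

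Section 2 defines the models and Section 3 states the identification theorems. Section 4 treats estimation, Section 5 gives examples, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2. Pathways and their copulas

***The Markov product.*** Write $C^T(u,v)=C(v,u)$ and $M(u,v)=\min(u,v)$. The Markov product of two copulas is
$$(A*B)(u,v)=\int_0^1\partial_2A(u,w)\,\partial_1B(w,v)\,dw .$$
It is associative, has identity $M$, and satisfies $(A*B)^T=B^T*A^T$. If $X,Z,Y$ is a Markov chain whose consecutive pairs have copulas $A$ and $B$, then $(X,Y)$ has copula $A*B$ (Darsow et al., 1992).

***Pathways.*** A *pathway* of length $k$ with *source* $r\in\{0,\dots,k\}$ is a system
$$Z_0\leftarrow\cdots\leftarrow Z_r\rightarrow\cdots\rightarrow Z_k$$
in which
$$Z_j=f_j(Z_{j-1})+\epsilon_j\quad(j>r),\qquad Z_{j-1}=f_j(Z_j)+\epsilon_j\quad(1\le j\le r).\tag{1}$$
The variables $Z_r,\epsilon_1,\dots,\epsilon_k$ are independent, and $Z_r$ is atomless. The mechanisms $f_j:\mathbb R\to\mathbb R$ are strictly increasing and need not be continuous. We observe only $X=g_0(Z_0)$ and $Y=g_1(Z_k)$, where $g_0$ and $g_1$ are unknown strictly increasing functions. Decreasing functions are accommodated by changing the signs of the $Z_j$ and, if necessary, of $Y$.

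Thus $X$ causes $Y$ when $r=0$, $Y$ causes $X$ when $r=k$, and the pair is confounded otherwise. The *signal* $S_j$ is the term $f_j(\cdot)$ in (1). The *link* $C_j$ is the copula of $(Z_{j-1},Z_j)$. The copula of $(X,Y)$ is
$$C=C_1*\cdots*C_k .$$
It has a density when $k\ge1$, and we set $C=M$ when $k=0$.

***Two models.*** Throughout, $N$ denotes a standard normal variable. A noise has a *normal component* if it is distributed as $\sigma N+\eta$, with $\sigma>0$ and $\eta$ independent of $N$.

- **Type I.** Every mechanism is bounded. Every noise has a normal component, and its characteristic function vanishes on no interval.
- **Type II.** Every noise is centred normal with positive variance. The mechanisms are unrestricted.

Type I covers saturating dose-response curves with unknown noise laws. The normal component may be arbitrarily small, and every finite mixture of normal laws is allowed.

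***Subdivision.*** Let $S$ be atomless and let $W$ be an independent standard Brownian motion. For $0\le a\le b$, write $\Gamma_S(a,b)$ for the copula of $(S+W_a,S+W_b)$. The rightward links of type II form the set $\mathcal G=\{\Gamma_S(0,v):S\text{ atomless},\ v>0\}$. Let $\overline{\mathcal G}$ be its closure in the uniform norm.

For $0=v_0\le\dots\le v_l=v$ we have
$$\Gamma_S(0,v)=\Gamma_S(v_0,v_1)*\cdots*\Gamma_S(v_{l-1},v_l).$$
We call this sequence of factors a *subdivision* of the link. Subdivisions of leftward links are obtained by transposing the identity.

In a type II pathway, a variable $Z_j$ with $0<j<k$ is *removable* in either of two cases:

- $j\ne r$ and its outgoing mechanism is affine;
- $j=r$ and both signals $S_r,S_{r+1}$ are normal.

In the first case two normal noises add. In the second, $(Z_{r-1},Z_{r+1})$ is bivariate normal. Either way two steps merge into one. A pathway with no removable variable is *reduced*, and every type II pathway can be reduced without changing the law of $(X,Y)$.

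## 3. Identification of the pathway

***Unique factorization.*** We say that two pathways of equal length have *the same steps* if, for every $j$,
$$(S_j',\epsilon_j')\overset{d}{=}(a_jS_j+b_j,\ a_j\epsilon_j+c_j)\quad\text{for some }a_j>0,\ b_j,\ c_j.\tag{2}$$
This fixes the law of each $Z_j$ other than the source up to an affine change of units. The source has no intrinsic scale and may be standardized. Each mechanism is then determined almost everywhere, as the increasing map that carries the law of its input to the law of its signal.

**Theorem 1.** *Two type I pathways with the same copula have the same length, the same source, the same links and the same steps.*

There are no exceptional cases in Theorem 1. For normal noise we describe the exceptions exactly. We also allow the competing factorization to have degenerate factors and arbitrary orientations. Call a position *admissible* if it is the source, or a neighbour joined to the source by a Gaussian copula. The source can be moved to such a neighbour by reversing one bivariate normal regression.

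**Theorem 2.** *Let $C_1,\dots,C_k$ be the links of a reduced type II pathway with $k\ge1$ and copula $C$.*

*(i) Suppose that $C=D_1*\cdots*D_m$, where for each $i$ either $D_i$ or $D_i^T$ lies in $\overline{\mathcal G}$. Then $(D_1,\dots,D_m)$ is obtained by subdividing each of $C_1,\dots,C_k$. In particular $m\ge k$, with equality only if $D_j=C_j$ for all $j$.*

*(ii) Every reduced type II pathway with copula $C$ has the same length, links and steps, and its source is at an admissible position. There are at most two admissible positions.*

***More than two observed variables.*** Consider a finite rooted tree with an atomless root, in which each other vertex is generated from its parent as in (1). Suppose that all vertices of degree one are observed, on unknown increasing scales.

**Corollary 1.** *If all steps are of type I, the pairwise copulas of the observed variables determine the tree, its root and all its links. If all steps are of type II and all paths between observed vertices are reduced, they determine the tree, all links, and the direction of every non-Gaussian link.*

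Hidden vertices of degree two are therefore recovered along with the others.

***Directed mutual information.*** Let $P$ be the law of $(U,V)=(F_X(X),F_Y(Y))$, and suppose that $MI<\infty$. Define
$$DMI_m(X\to Y)=MI-\inf_{P'}KL(P\,\|\,P'),$$
where $P'$ ranges over the laws generated by type II pathways with source $0$, length at most $m$, and uniform first margin. This is the best expected log score for predicting $V$ from $U$ through $m$ noisy monotone steps. It is a predictive information in the spirit of Xu et al. (2020), and it depends only on the copula. Put
$$\Delta_m=DMI_m(X\to Y)-DMI_m(Y\to X).$$

**Corollary 2.** *Let $(X,Y)$ follow a reduced type II pathway of length $k$, with $MI<\infty$. Then $DMI_m(X\to Y)=MI$ if $m\ge k$ and position $0$ is admissible. Otherwise $DMI_m(X\to Y)<MI$. In particular, if $X$ causes $Y$ and their copula is not Gaussian, then $\Delta_m>0$ for every $m\ge k$.*

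The inequality is strict even though the competing mechanisms may degenerate along a minimizing sequence. This is why Theorem 2 is proved for $\overline{\mathcal G}$.

## 4. Estimation and inference for the pathway

Given $n$ independent observations with ranks $(R_i,R_i')$, let
$$\hat C_n(u,v)=\frac1n\sum_{i=1}^n1(R_i\le nu,\ R_i'\le nv),\qquad \delta_n=3\Big(\frac{2\log n}{n}\Big)^{1/2}+\frac6n .$$
Following the neighbourhood principle of Donoho (1988), we fit any shortest type II pathway whose copula is within $\delta_n$ of $\hat C_n$ in the uniform norm. Let $\hat k$ and $\hat r$ be its length and source, with $\hat k=\infty$ if there is no such pathway. No bandwidth or bound on the length is required.

**Theorem 3.** *Suppose that the data follow a reduced type II pathway of length $k\ge1$. Then $\Pr(\hat k\le k)\ge1-2n^{-2}$ for every $n$. Moreover, with probability one:*

*(i) $\hat k=k$ and $\hat r$ is admissible for all large $n$;*

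*(ii) each fitted link converges uniformly to the true link;*

*(iii) each fitted signal, suitably centred, converges in distribution to the true signal, when both are measured in units of their noise standard deviations.*

## 5. Examples

***I: A hidden common cause.*** Pattern (P5) of Purkayastha and Song (2022) is $X=Z+\epsilon_1$, $Y=ae^Z+\epsilon_2$. Here $Z$ is uniform on $(-3,3)$ and the errors are normal with equal variances. Their coefficient favours $X$ for small $a>0$ and $Y$ for large $a$. Since neither signal is normal, Theorem 2 identifies the common cause for every $a>0$. No type II chain in either direction has this copula, and both versions of $DMI_m$ are smaller than $MI$ for every $m$.

***II: The remaining ambiguity.*** Let $X$ be normal, and set $Z_1=X+\epsilon_1$, $Z_2=Z_1^3+\epsilon_2$ and $Y=\tanh Z_2+\epsilon_3$, with normal errors. The copula reveals both hidden variables, the cubic and the hyperbolic tangent. The first link is Gaussian, so the source may be $X$ or $Z_1$. Any non-normal atomless law for $X$ removes this ambiguity.

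***III: The role of the assumptions.*** Theorem 1 fails without boundedness, since with identity mechanisms two different noises can be added in either order. Monotonicity cannot simply be dropped either. If $Y=\{f(X)+N\}^2+\epsilon$, the sign of $f$ can be changed on any set without affecting the law of $(X,Y)$.

## 6. Discussion

Hidden steps are usually regarded as an obstacle to causal discovery, because they destroy the additive form of the noise. In the models studied here, the resulting departure from additivity is enough to reconstruct them. In particular, one can identify the law of $Y$ after setting an unmeasured mediator to almost any given quantile.

Our results assume a single pathway of scalar variables. Parallel mediators are not covered, and neither is a direct effect combined with confounding. Corollary 2 and Theorem 3 are proved only for normal noise.

Theorem 3 provides neither a rate nor an efficient algorithm. Its finite-sample bound is one-sided because a step with very little noise barely changes the copula. Similarly, many small Gaussian steps can approximately reverse one large step (Reeves and Pfister, 2025), so $\Delta_m$ should not be expected to stay away from zero as $m\to\infty$.

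## Appendix

We replace $X$ by $F_X(X)$, and the index $x$ runs over the rationals in $(0,1]$. Besides the classical theorems of Picard, Hadamard, Phragmén–Lindelöf and Cramér, we use three facts.

- **Radó's theorem** (Rudin, 1987). A continuous function on an open subset of $\mathbb C$ that is holomorphic off its zero set is holomorphic.
- **Pólya's theorem** (Pólya, 1926). If $F$ and $\chi$ are nonconstant entire functions and $F\circ\chi$ has finite order, then $\chi$ is a polynomial or $F$ has order zero.
- **Analytic sets** (Chirka, 1989). The common zero set of a family of entire functions on $\mathbb C^2$ is analytic. Through each of its non-isolated points passes a nonconstant holomorphic disc contained in the set.

A noise $\sigma N+\eta$ has a positive density $q$ that extends to an entire function. Both $\sup_{s\in\mathbb R}|q(z-s)|$ and $\int|q(z-s)|\,ds$ are bounded by a constant times $\exp\{(\operatorname{Im}z)^2/2\sigma^2\}$. Hence the convolution of $q$ with a finite measure or a bounded function is entire, of order at most two, and bounded on $\mathbb R$.

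### A.1 The last step of a pathway

In this subsection we fix a pathway of either type with $r<k$. Put $T=Z_k$, let $q$ be the density of $\epsilon_k$, and let $\varphi_j$ be the characteristic function of $\epsilon_j$. Define
$$K_x(z)=E\{1(X\le x)\,q(z-S_k)\},\qquad K(z)=(K_x(z))_x .$$
Then $p=K_1$ is the density of $T$, and $K_x(t)/p(t)=\Pr(X\le x\mid T=t)$.

**Lemma 1.** *(i) Let $u$ be entire, and for type II also bounded on $\mathbb R$. If $E\{u(S_k)\mid X\}=0$, then $u\equiv0$.*

*(ii) The vectors $K(z)$, $z\in\mathbb C$, are linearly independent.*

*Proof.* (i) Put $u_k=u$ and $u_{j-1}(s)=E\,u_j(f_j(s+\epsilon_{j-1}))$ for $r+2\le j\le k$. Each $u_j\circ f_j$ is bounded, so each $u_{j-1}$ is entire and bounded on $\mathbb R$. For $j\le r$ put $w_j=E\{u(S_k)\mid Z_j\}$. Then $w_0=0$ and $w_r=u_{r+1}(S_{r+1})$. The Markov property gives $w_{j-1}=E(w_j\mid Z_{j-1})$.

If $w_{j-1}=0$, then for real $\omega$,
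$$0=E(w_je^{i\omega Z_{j-1}})=E(w_je^{i\omega S_j})\,\varphi_j(\omega).$$
As $\varphi_j\neq0$ on a dense set and $f_j$ is injective, $w_j=0$. Therefore $u_{r+1}(S_{r+1})=0$ almost surely. Signals are atomless, so $u_{r+1}\equiv0$.

Now suppose that $u_{j-1}\equiv0$, and put $b=u_j\circ f_j$. Then $E\,b(s+\epsilon_{j-1})=0$ for all real $s$.

For type II, with noise variance $\sigma^2$, this says that $b(z)e^{-z^2/2\sigma^2}$ has zero two-sided Laplace transform. Thus $b=0$ almost everywhere.

For type I, $b$ has bounded variation, so $b(\cdot+h)-b$ is integrable for every $h$. Its Fourier transform vanishes on a dense set, hence everywhere. Thus $b$ is almost everywhere constant, and the constant must be zero.

In both cases $u_j(S_j)=0$ almost surely, so $u_j\equiv0$. Induction gives $u\equiv0$.

(ii) Suppose that $\sum_lc_lK(z_l)=0$ for finitely many distinct $z_l$. By (i), $\sum_lc_lq(z_l-s)=0$ for all $s$. Fourier transformation gives $\varphi_k(\omega)\sum_lc_le^{-i\omega z_l}=0$. Since $\varphi_k\ne0$ near zero, every $c_l$ is zero. ∎

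**Lemma 2.** *Let $L=(L_x)$ be a family of entire functions. Suppose that $L(w)$ is a nonzero multiple of $K(t)$ for all $(w,t)$ in a set $\mathcal E\subset\mathbb R^2$ with uncountably many distinct second coordinates. Then there is a nonconstant entire function $\chi$, real on $\mathbb R$, such that $\chi(w)=t$ on $\mathcal E$ and $L(w)$ is a multiple of $K(\chi(w))$ for every $w\in\mathbb C$.*

*Proof.* After division by a Weierstrass product, we may assume that the $L_x$ have no common zero. The set
$$\Sigma=\{(w,z)\in\mathbb C^2:L_x(w)K_y(z)=L_y(w)K_x(z)\text{ for all }x,y\}$$
is analytic and contains $\mathcal E$. It consists of the pairs for which $L(w)$ and $K(z)$ are proportional. By Lemma 1(ii), each $w$ is paired with at most one $z$.

Deleting the countably many isolated points of $\Sigma$ leaves a closed set. It is the graph of a nonconstant function $\chi$ on some $\Omega\subset\mathbb C$. Through each point of this graph passes a nonconstant holomorphic disc $\zeta\mapsto(w(\zeta),z(\zeta))$. The map $w(\zeta)$ is nonconstant because $z$ is a function of $w$. In a suitable local coordinate, $w(\zeta)=w_0+\zeta^e$ for an integer $e\ge1$. The identity $\chi(w_0+\zeta^e)=z(\zeta)$ then shows that $\Omega$ is open and $\chi$ is holomorphic.

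Since the graph is closed, $|\chi(w)|\to\infty$ as $w$ approaches a finite boundary point of $\Omega$. Setting $\chi=\infty$ off $\Omega$ gives a continuous map into the Riemann sphere. Radó's theorem, applied to $1/\chi$ on $\{\chi\ne0\}$, shows that $\chi$ is meromorphic on $\mathbb C$.

Suppose that $\chi$ has a pole at $w_0$. Choose an index $y$ and a closed disc about $w_0$ on which $L_y$ has no zero. The image of this disc contains all sufficiently large $z$. For such $z$ we therefore have $K_y(z)\ne0$, and each ratio $K_x(z)/K_y(z)$ is bounded.

It follows that $K_y$ has finitely many zeros. Let $\Pi$ be a polynomial with exactly these zeros, counted with multiplicity. By Liouville's theorem, every $\Pi K_x/K_y$ is a polynomial of degree at most $\deg\Pi$. The vectors $K(z)$ then span a finite-dimensional space, contrary to Lemma 1(ii).

Thus $\chi$ is entire and $\Sigma$ is its graph. It is real at uncountably many real points, hence on all of $\mathbb R$. ∎

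**Lemma 3.** *Let $F$ and $\chi$ be nonconstant entire functions. If $F$ is bounded on $\mathbb R$ and $F\circ\chi$ has order at most two, then $\chi$ is a polynomial of degree at most two.*

*Proof.* The Phragmén–Lindelöf theorem, applied in both half-planes, shows that $F$ has order at least one. By Pólya's theorem, $\chi$ is a polynomial. The order of $F\circ\chi$ is then $\deg\chi$ times the order of $F$. ∎

The next definition covers both links and their degenerate limits. Let $I\subset(0,1)$ be a nonempty open interval, let $Q:I\to\mathbb R$ be nondecreasing, and let $\epsilon'$ be a noise with a normal component. The function
$$h(w)=\inf I+\int_I\Pr\{Q(u)+\epsilon'\le w\}\,du$$
maps $\mathbb R$ increasingly onto $I$ and is entire of order at most two.

We call $(I,Q,\epsilon')$ a *block* of a copula $D$ if $(U,V)\sim D$ can be realized, with $\epsilon'$ independent of $U$, so that:

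- $V=h(Q(U)+\epsilon')$ when $U\in I$;
- $V\le\inf I$ when $U\le\inf I$, and $V\ge\sup I$ when $U\ge\sup I$.

Every rightward link has a block with $I=(0,1)$, where $Q$ is the quantile function of its signal.

**Lemma 4.** *Suppose that $C=A*D$. Realize $X,U,T$ as a Markov chain with $U$ uniform and consecutive copulas $A$ and $D$.*

*(a) If $D$ has a block $(I,Q,\epsilon')$, then $I=(0,1)$ and $T=a\{Q(U)+\epsilon'\}+b$ for some $a>0$ and $b$. Here $\epsilon'$ is independent of $(X,U)$.*

*(b) If $D^T$ has a block, then $T$ is normal. If in addition the noise of the block is normal and $A$ is concave in its second argument, then $D$ is a Gaussian copula with correlation in $(0,1)$.*

*Proof.* Let $q'$ be the density of $\epsilon'$ and put $J=F_T^{-1}(I)$.

(a) Put $\chi_0=F_T^{-1}\circ h$, an increasing diffeomorphism of $\mathbb R$ onto $J$. We have
$$\Pr\{X\le x,\ U\in I,\ Q(U)+\epsilon'\le w\}=\Pr\{X\le x,\ \inf J<T\le\chi_0(w)\}.$$
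Differentiation gives $L(w)=\chi_0'(w)K(\chi_0(w))$ for real $w$, where
$$L_x(w)=E\{1(X\le x,\ U\in I)\,q'(w-Q(U))\}$$
is entire. By Lemma 2, $\chi_0$ extends to an entire function $\chi$. Now $F_T$ is entire and bounded on $\mathbb R$, and $F_T\circ\chi=h$. By Lemma 3, $\chi$ has degree at most two. It is increasing on $\mathbb R$, so it is affine and $J=\mathbb R$.

(b) Put $\pi_x(u)=\Pr(X\le x\mid U=u)$ and $\psi=Q\circ F_T$. The functions
$$L_x(w)=\int\pi_x(h(z))\,q'(z-w)\,dz$$
are entire of order at most two, and $L_1\equiv1$. The Markov property gives $K(t)/p(t)=L(\psi(t))$ for almost every $t\in J$. Lemma 2 supplies an entire function $\chi$ with $\chi(\psi(t))=t$ for these $t$, such that $L(w)$ is always a multiple of $K(\chi(w))$.

Since $L_1\equiv1$, the function $\chi$ omits every zero of $p$. The zeros of $p$ are non-real and occur in conjugate pairs, whereas Picard's theorem allows $\chi$ to omit only one value. Hence $p$ has no zeros. It has order at most two, so by Hadamard's theorem it is a normal density.

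Now impose the additional assumptions. The functions $F_x=K_x/p$ are entire and bounded on $\mathbb R$, and $L_x=F_x\circ\chi$. By Lemma 1(ii) we can fix $x$ with $F_x$ nonconstant. Lemma 3 shows that $\chi$ has degree at most two.

Concavity of $A$ lets us take $\pi_x$ nonincreasing, so $L_x$ is nonincreasing on $\mathbb R$. If $\chi$ were quadratic, $L_x$ would also be symmetric about a point, and therefore constant. So $\chi$ is affine, and $\psi$ agrees almost everywhere on $J$ with an increasing affine function.

Suppose that $\sup J<\infty$. When $T>\sup J$ we have $U\ge\sup I$. Thus for almost every $t>\sup J$,
$$F_x(t)\le\inf_I\pi_x\le\inf_{\mathbb R}L_x=\inf_{\mathbb R}F_x .$$
This makes $F_x$ constant on a half-line, which is impossible. The same argument applies to $\inf J$, so $J=\mathbb R$. Therefore $D$ is the copula of the bivariate normal pair $(\psi(T)+\epsilon',T)$. ∎

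### A.2 Proof of Theorem 1

We use induction on the sum of the two lengths $k$ and $k'$. If one is zero, then $C=M$ and so is the other. Otherwise, after exchanging $X$ and $Y$ if necessary, we may assume $r<k$.

Apply Lemma 4 with $A=C_1'*\cdots*C'_{k'-1}$ and $D=C'_{k'}$. If $r'=k'$, part (b) shows that $S_k+\epsilon_k$ is normal. Cramér's theorem then makes $S_k$ normal or constant, which is impossible for a bounded atomless variable. Thus $r'<k'$. By part (a), after an affine change of the units of $Z'_{k'}$,
$$(X,\ S_k+\epsilon_k)\overset d=(X,\ S'_{k'}+\epsilon'_{k'}).\tag{3}$$

To separate signal from noise we use the common-zeros argument of blind channel identification (Xu et al., 1995); see also Gassiat et al. (2022). The signals are bounded, so
$$\Psi_x(\omega)=E\{1(X\le x)e^{i\omega S_k}\},\qquad\tilde\Psi_x(\omega)=E\{1(X\le x)e^{i\omega S'_{k'}}\}$$
are entire of order at most one. Let $\tilde\varphi$ be the characteristic function of $\epsilon'_{k'}$. By (3), $\Psi_x\varphi_k=\tilde\Psi_x\tilde\varphi$ on $\mathbb R$. Hence $\Psi_x\tilde\Psi_1=\tilde\Psi_x\Psi_1$ near zero, and so on $\mathbb C$.

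Lemma 1(i), with $u(s)=e^{i\omega s}$, shows that neither family has a common complex zero. It follows that $\tilde\Psi_1/\Psi_1$ has neither poles nor zeros. It equals one at the origin, so by Hadamard's theorem it is $e^{c\omega}$. Hermitian symmetry gives $c=ib$ with $b$ real. Thus $\tilde\Psi_x=e^{ib\omega}\Psi_x$ for all $x$. Since the zeros of $\Psi_1$ are isolated, we obtain
$$(X,S'_{k'})\overset d=(X,S_k+b),\qquad\epsilon'_{k'}\overset d=\epsilon_k-b .$$

The last steps therefore satisfy (2), and they have the same link and direction. Each last signal is a strictly increasing function of the preceding variable. So the two pathways obtained by deleting the last step have the same copula, and the induction hypothesis applies. ∎

### A.3 Proof of Theorem 2

Let $\mathcal K$ be the set of copulas that are concave in each argument. It is compact in the uniform norm. The assertions about $\mathcal K$ in the next lemma are standard (see Siburg and Strothmann, 2021), and we include their short proofs.

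**Lemma 5.** *(i) The set $\mathcal K$ contains $\overline{\mathcal G}$ and is closed under transposition and the Markov product. The product is continuous on $\mathcal K\times\mathcal K$. If $A,B\in\mathcal K$ and $A*B=M$, then $A=B=M$.*

*(ii) Every $D\in\overline{\mathcal G}$ other than $M$ has a block with noise $N$.*

*Proof.* (i) The normal location family has monotone likelihood ratio. Hence each of $S$ and $S+W_v$ is stochastically increasing in the other, and $\overline{\mathcal G}\subset\mathcal K$.

For $B\in\mathcal K$, the function $\partial_1B(\cdot,v)$ is nonnegative and nonincreasing. Therefore $(A*B)(u,v)=\int A(u,s)\,\lambda_v(ds)$ for a nonnegative measure $\lambda_v$, and this is concave in $u$. Transposition handles the other argument. Convergence of concave functions implies convergence of their derivatives almost everywhere, so continuity follows by dominated convergence.

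If $A*B=M$, the corresponding uniform chain $X,U,V$ has $X=V$. Conditional independence makes $V$ a function of $U$, and $B\in\mathcal K$ makes this function nondecreasing. Hence $X=U=V$.

(ii) Let $D$ be the limit of the laws of $(U,V_n)$, where
$$V_n=\int_0^1\Phi\{Q_n(U)-Q_n(u)+N\}\,du .$$
Here $\Phi$ is the normal distribution function, and $Q_n$ is the quantile function of a signal in units of its noise. Pass to a subsequence along which $Q_n(u_1)-Q_n(u_0)$ converges in $[0,\infty]$ for all rationals $u_0<u_1$. If every limit is infinite, then $V_n\to U$ and $D=M$.

Otherwise fix a pair with a finite limit. By Helly's theorem, along a further subsequence $Q_n-Q_n(u_0)$ converges pointwise to a nondecreasing function $Q$ with values in $[-\infty,\infty]$. Let $I$ be the interior of the set where $Q$ is finite.

By dominated convergence, $V_n\to h(Q(U)+N)$ when $U\in I$. In the same way, $\limsup V_n\le\inf I$ when $U<\inf I$, and $\liminf V_n\ge\sup I$ when $U>\sup I$. Thus $(I,Q,N)$ is a block of $D$. ∎

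**Lemma 6.** *Let $S$ be atomless and $v>0$.*

*(i) If $\Gamma_S(0,v)$ has a block $(I,Q,\tau N)$, then $I=(0,1)$ and $(S,W_v)\overset d=(aQ(U)+b,\ a\tau N)$ for some $a>0$ and $b$.*

*(ii) If $\Gamma_S(0,v)^T$ has a block, then $S$ is normal.*

*Proof.* Apply Lemma 4 to this pathway of length one, with $A=M$, so that $U=F_S(S)$. For (i), compare the two resulting expressions for the normal law of $T$ given $U$. For (ii), $S+W_v$ is normal, and hence so is $S$. ∎

In particular, a type II link is a Gaussian copula exactly when its signal is normal.

*Proof of Theorem 2(i).* We use induction on $k$. For $k=0$ we interpret the assertion as saying that every $D_i$ equals $M$, which holds by Lemma 5(i).

Let $k\ge1$. After transposing if necessary, assume $r<k$. Write $S=S_k$ and $C_k=\Gamma_S(0,v)$. For $0\le t\le v$ let
$$P_t=C_1*\cdots*C_{k-1}*\Gamma_S(0,t),$$
which is the copula of $(X,S+W_t)$.

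*Claim.* If $t>0$ and $P_t=D_1*\cdots*D_i$, then $i\ge1$, and for some $s\in[0,t]$,
$$D_i=\Gamma_S(s,t),\qquad D_1*\cdots*D_{i-1}=P_s .$$

Since $P_t\ne M$, we have $i\ge1$. If $D_i=M$, take $s=t$. Otherwise put $A=D_1*\cdots*D_{i-1}\in\mathcal K$, and apply Lemma 4 to the pathway whose last noise has variance $t$.

By Lemma 5(ii), either $D_i$ or $D_i^T$ has a block with normal noise. In the second case Lemma 4(b) shows that $D_i$ is a Gaussian copula in $\mathcal G$, so $D_i$ has such a block too. Lemma 4(a) now gives $t'>0$ and a nondecreasing function $S'$ of $U$ such that
$$(X,S+W_t)\overset d=(X,S'+\sqrt{t'}N).\tag{4}$$
Here $N$ is independent of $(X,U)$, the pair $(X,U)$ has copula $A$, and $(U,S'+\sqrt{t'}N)$ has copula $D_i$.

Suppose first that $t'\le t$. Dividing the joint characteristic functions in (4) by that of $\sqrt{t'}N$ gives $(X,S')\overset d=(X,S+W_{t-t'})$. In particular $S'$ is atomless, so it is a strictly increasing function of $U$. The claim follows with $s=t-t'$.

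It remains to exclude $t'>t$. In that case the same cancellation gives
$$(X,S)\overset d=(X,S'+\tau N),\qquad\tau^2=t'-t.\tag{5}$$
Let $\tilde D$ be the copula of $(U,S'+\tau N)$. It has a block, so $\tilde D\ne M$. It lies in $\overline{\mathcal G}$, being the limit of links with signals $S'+\delta U$ as $\delta\downarrow0$. By (5),
$$C_1*\cdots*C_{k-1}=D_1*\cdots*D_{i-1}*\tilde D .$$
The pathway $Z_0,\dots,Z_{k-1}$ is reduced, so the induction hypothesis applies. If $k=1$, it gives the contradiction $\tilde D=M$. If $k\ge2$, it shows that $\tilde D$ is the last factor of a subdivision of $C_{k-1}$. Put $R=S_{k-1}$ and $w=\operatorname{var}(\epsilon_{k-1})$. There are two cases.

- *The case $r<k-1$.* Here $\tilde D=\Gamma_R(a,w)$ for some $a<w$. Apply Lemma 6(i) to the signal $R+W_a$. Together with (5), it shows that $S$ has the law of an increasing affine function of $Z_{k-1}$. Since $f_k$ is increasing and $Z_{k-1}$ has a positive density, $f_k$ is that affine function.
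- *The case $r=k-1$.* Here $\tilde D=\Gamma_R(0,a)^T$ for some $a>0$. By Lemma 6(ii), $R$ is normal, and so $\tilde D=\Gamma_R(0,a)$. Lemma 6(i) and (5) then show that $S$ is normal.

In both cases $Z_{k-1}$ is removable, a contradiction. This proves the claim.

Start from $t=v$ and $i=m$, and apply the claim repeatedly. As $i$ decreases each time, we must reach $t=0$. The deleted factors form a subdivision of $C_k$. The remaining factors have product $C_1*\cdots*C_{k-1}$, and the induction hypothesis applies to them. When $k=1$ they all equal $M=\Gamma_S(0,0)$ and join the subdivision of $C_1$. ∎

*Proof of Theorem 2(ii).* Applying (i) in both directions shows that the lengths and links agree. A link with different directions in the two pathways is Gaussian by Lemma 6(ii), and hence symmetric. Lemma 6(i) therefore gives (2) for every link.

If two consecutive links were Gaussian, both signals would be normal. The variable between them would then be removable, since an increasing map between normal laws is affine. So the two sources differ by at most one link, and at most one link adjacent to the source is Gaussian. ∎

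### A.4 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* The path between two vertices is a pathway whose source is their latest common ancestor. Theorems 1 and 2 therefore give the number $d(a,b)$ of edges between any two observed vertices, together with the stated links and directions. Every edge lies on such a path.

Consider the vertex $i$ steps from $a$ on the path to $b$. Its distance from an observed vertex $c$ is $|i-\mu|+d(a,c)-\mu$, where $\mu=\{d(a,b)+d(a,c)-d(b,c)\}/2$. Distinct vertices of a tree differ in their distance to some vertex of degree one. These numbers thus determine which positions on different paths coincide. ∎

*Proof of Corollary 2.* If $m\ge k$ and position $0$ is admissible, take $P'=P$.

Conversely, suppose that the infimum is zero. By Pinsker's inequality a minimizing sequence converges to $P$ in total variation, so its copulas converge uniformly to $C$. Pad each factorization with copies of $M$ to length $m$. Compactness and Lemma 5(i) give $C=D_1*\cdots*D_m$ with every $D_i\in\overline{\mathcal G}$.

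By Theorem 2(i), $m\ge k$. Moreover, each leftward link, with signal $R$ say, has a factor $\Gamma_R(a,b)^T\in\overline{\mathcal G}$ with $a<b$. Lemmas 5(ii) and 6(ii) show that $R+W_a$ is normal, and hence so is $R$. Thus every leftward link is Gaussian. There is at most one such link, so position $0$ is admissible.

Finally, if $r=0$ and position $k$ is also admissible, then $k=1$ and $C$ is Gaussian. This gives the assertion about $\Delta_m$. ∎

### A.5 Proof of Theorem 3

Let $G_n$ be the empirical distribution function of the pairs $(F_X(X_i),F_Y(Y_i))$. By Hoeffding's inequality, with probability at least $1-2n^{-2}$ we have $|G_n-C|\le(2\log n/n)^{1/2}$ at all points $(a/n,b/n)$ with $1\le a,b\le n$.

On this event, monotonicity and the Lipschitz property of $C$ give $\|G_n-C\|_\infty\le\delta_n/3$. Each normalized rank is then within $\delta_n/3$ of the corresponding uniform variable. It follows that $\|\hat C_n-C\|_\infty\le\delta_n$. So the true pathway is a candidate, $\hat k\le k$, and the fitted copula is within $2\delta_n$ of $C$. By the Borel–Cantelli lemma, this holds almost surely for all large $n$.

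Fix such an outcome. Every subsequence has a further subsequence along which $\hat k$ and $\hat r$ are constant and all fitted links converge. By Lemma 5(i), the limits form a factorization of $C$ with at most $k$ factors. By Theorem 2(i), they are exactly $C_1,\dots,C_k$. By Lemmas 5(ii) and 6(ii), any link between $r$ and $\hat r$ is Gaussian, so $\hat r$ is admissible. This proves (i) and (ii).

For (iii), fix a link, transposing it if it points to the left. Let $Q_n$ and $Q_0$ be the quantile functions of the fitted and true signals in units of their noise. By the proof of Lemma 5(ii), every subsequence has a further subsequence along which $Q_n$, after centring, converges to the function $Q$ of a block $(I,Q,N)$ of the true link. By Lemma 6(i), $I=(0,1)$ and $Q-Q_0$ is almost everywhere constant. Hence, for any continuity point $u_1$ of $Q_0$,
$$Q_n-Q_n(u_1)+Q_0(u_1)\to Q_0\quad\text{almost everywhere.}$$
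This is convergence in distribution of the centred signals. ∎
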